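\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ques}{Question}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sym}{\mathcal{S}}

\title{Maximal Independent Sets\\ and\\
Closedness of Rank Restricted Semidefinite Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davidson and Wolkowicz showed that the positive semidefinite matrices of
rank at most one have a closed projection onto the edges of a connected
loopless graph exactly when the graph is complete bipartite, and that the
projection is then closed for every rank bound. We give a simpler proof.
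A single limit shows that closedness in rank one forces the complement of
every maximal independent set to be independent. The same limit accounts
for the obstructions caused by loops and by cliques.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,n\}$, possibly with
loops, and let $\PP(X)=(X_{ij})_{ij\in E}$ record the entries of a
symmetric matrix $X$ on the edges. Write $\Sym^n_{r+}$ for the cone of
real $n\times n$ positive semidefinite (PSD) matrices of rank at most $r$.
Its \emph{shadow}
\[
M_r(G):=\PP(\Sym^n_{r+})\subseteq\R^E
\]
consists of the partial matrices with a PSD completion of rank at most $r$.
Drusvyatskiy, Pataki and Wolkowicz \cite{DPW} decided when the shadow is
closed for $r=n$. Davidson and Wolkowicz \cite{DW} took up smaller ranks,
and found that complete bipartite graphs govern the case $r=1$. We look for
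a direct answer to the following.

\begin{ques}
Why does closedness of $M_1(G)$ force a connected loopless graph to be
complete bipartite?
\end{ques}

The rest of this section states the theorem, compares the proofs, and
fixes the vector description of the shadow. Section~\ref{sect:cuts} treats
components and loops, and contains the one lemma we need,
Lemma~\ref{lem:cut}. The theorem is proved in Section~\ref{sect:bip}, from
that lemma alone. Sections~\ref{sect:indep} and~\ref{sect:cliques} recover
the other closure conditions of \cite{DW}, and Section~\ref{sect:concl}
collects the results and discusses higher ranks. All proofs use only
elementary linear algebra, and references are given for credit only.

\subsection{Background}

Let $\LL=\{i:ii\in E\}$ and $\LL^c=V\setminus\LL$. A set $S\subseteq V$ is
\emph{independent} if it contains no edge, where a loop counts as an edge.
It is \emph{maximal} if no other independent set contains it. We write
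$N(S)$ for the set of vertices with a neighbour in $S$. The graph is
\emph{complete bipartite} if $V$ splits into two classes so that the edges
are exactly the pairs meeting both classes. One class may be empty, so a
single loopless vertex qualifies.

Our aim is the central result of \cite{DW}.

\begin{theorem}[{\cite[Theorem 3.1, Corollary 3.2]{DW}}]\label{thm:main}
For a connected loopless graph $G$, the following are equivalent:
\begin{enumerate}
\item[(i)] $G$ is complete bipartite;
\item[(ii)] $M_r(G)$ is closed for every $r\geq0$;
\item[(iii)] $M_1(G)$ is closed.
\end{enumerate}
\end{theorem}

The work lies in (iii)$\Rightarrow$(i). The only earlier proof we know,
that of \cite{DW}, excludes local configurations. One sequence of matrices
rules out triangles, and a second rules out paths of length three with
nonadjacent ends \cite[Lemmas 2.1, 2.2]{DW}. A structural lemma
\cite[Lemma 3.1]{DW} then obtains bipartiteness from the odd cycle
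criterion, and completeness from a shortest path argument. Loops and
cliques take two further sequences \cite[Corollary 1.3, Lemma 3.3]{DW}.

Each of these sequences makes some coordinates large and others small, a
device already present in \cite[Theorem 3.1]{DPW}. We borrow it. The reason
the limits have no rank one completion is also familiar; compare
\emph{zero-consistency} in \cite{KKKR}. Our contribution is to apply the
scaling across the whole graph, with a \emph{maximal independent set} as
the large part. This produces the bipartition directly and gives
completeness at the same time. No forbidden configurations, odd cycles or
shortest paths are needed, and one sequence replaces all four. For the easy
implication (i)$\Rightarrow$(ii) we keep the argument of \cite{DW}.

\subsection{Preliminary Results}

A matrix lies in $\Sym^n_{r+}$ if, and only if, it is the Gram matrix of
$n$ vectors in $\R^r$. Thus $a\in M_r(G)$ means that there are
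$p_1,\ldots,p_n\in\R^r$ with
\begin{equation}\label{eq:gram}
p_i^Tp_j=a_{ij},\qquad\forall\, ij\in E.
\end{equation}
As in \cite{LV}, we call these vectors a \emph{Gram representation} of
$a$. Clearly $\{0\}=M_0(G)\subseteq M_1(G)\subseteq\cdots$.

\section{Components and Cuts}\label{sect:cuts}

We begin with the reason that connected graphs suffice, see
\cite[Corollary 2.1]{DW}. The product argument appears, for distance
matrices, in \cite[Theorem 3.2]{DPW}.

\begin{prop}\label{prop:comp}
$M_r(G)$ is closed if, and only if, $M_r(H)$ is closed for every connected
component $H$ of $G$.
\end{prop}
\begin{proof}
No equation in \eqref{eq:gram} involves two components, so
$M_r(G)=\prod_H M_r(H)$. A product of nonempty sets is closed exactly when
each factor is.
\end{proof}

\subsection{Closure with a Full Diagonal, $\LL=V$}

The next compactness argument is that of \cite{DW,DPW}.

\begin{prop}\label{prop:loops}
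If $\LL=V$, then $M_r(G)$ is closed for every $r$.
\end{prop}
\begin{proof}
Since $\|p_i\|^2=a_{ii}$, Gram representations of a convergent sequence in
$M_r(G)$ are bounded. Any of their cluster points represents the limit.
\end{proof}

\subsection{Failure of Closure from a Cut}

We now come to the limit on which the proof rests.

\begin{lemma}\label{lem:cut}
Let $r\geq1$, let $M_r(G)$ be closed, and let $S$ be independent. Then
there are nonzero vectors $p_i\in\R^r$, $i\in N(S)$, such that
$p_i^Tp_j=0$ for every edge $ij$ inside $N(S)$. In particular, if $r=1$,
then $N(S)$ is independent.
\end{lemma}
\begin{proof}
Put $x_i=t$ for $i\in S$ and $x_i=1/t$ for $i\notin S$. No edge has both
ends in $S$. Hence, as $t\to\infty$, the points
$\PP(xx^T)\in M_r(G)$ converge to the cut vector
\[
a_{ij}=\begin{cases}
1,&\text{if $ij$ has one end in $S$},\\
0,&\text{if $ij$ has no end in $S$}.
\end{cases}
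\]
By closedness, $a$ has a Gram representation $p_1,\ldots,p_n\in\R^r$. Each
$i\in N(S)$ lies on an edge of value $1$, so $p_i\neq0$. Each edge inside
$N(S)$ has value $0$, because $N(S)$ is disjoint from $S$. For $r=1$ there
can be no such edge, as a product of nonzero numbers is nonzero.
\end{proof}

\begin{cor}\label{cor:mixed}
If an edge joins $i\in\LL$ to $j\in\LL^c$, then $M_r(G)$ is not closed for
any $r\geq1$.
\end{cor}
\begin{proof}
Otherwise Lemma~\ref{lem:cut}, with $S=\{j\}$, gives $p_i\neq0$ with
$p_i^Tp_i=0$.
\end{proof}

\section{Bipartitions, Independent Sets, Cliques}

\subsection{The Complete Bipartite Characterization}\label{sect:bip}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). Let the classes have sizes $k$ and $l$. By
\eqref{eq:gram}, $M_r(G)$ is the set of products $PQ^T$ with
$P\in\R^{k\times r}$ and $Q\in\R^{l\times r}$. These are the $k\times l$
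matrices of rank at most $r$. They form a closed set, defined by the
vanishing of the minors of order $r+1$.

(ii)$\Rightarrow$(iii). Take $r=1$.

(iii)$\Rightarrow$(i). Let $S$ be any maximal independent set. As $G$ has
no loops, maximality gives $V\setminus S=N(S)$, and this set is
independent by Lemma~\ref{lem:cut}. So $\{S,V\setminus S\}$ is a
bipartition of $G$. A connected graph has at most one bipartition, since
the class of a vertex determines the class of its neighbours. Therefore
every maximal independent set is one of the same two classes. Any two
nonadjacent vertices lie in a maximal independent set, and hence in the
same class. Thus $G$ is complete bipartite.
\end{proof}

The statement for arbitrary graphs follows.

\begin{cor}\label{cor:general}
For any graph $G$, the following are equivalent: $M_1(G)$ is closed;
$M_r(G)$ is closed for every $r$; each component of $G$ is complete
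bipartite or has a loop at every vertex.
\end{cor}
\begin{proof}
By Proposition~\ref{prop:comp} we may take $G$ connected. Apply
Theorem~\ref{thm:main} if $\LL=\emptyset$, Proposition~\ref{prop:loops} if
$\LL=V$, and Corollary~\ref{cor:mixed} otherwise.
\end{proof}

\subsection{Independent Sets and Large Ranks}\label{sect:indep}

For loopless graphs, the other sufficient conditions in \cite{DW} hold
because the shadow is the whole space. Part (a) below is the argument of
\cite[Corollary 3.3]{DW} written with vectors. Part (b) is the standard
rank reduction of Barvinok and Pataki, see \cite{Bar,Pat}.

\begin{prop}\label{prop:onto}
Let $G$ be loopless. Then $M_r(G)=\R^E$ in each of these cases:
\begin{enumerate}
\item[(a)] $G$ has an independent set $S$ of size $k$, and $r\geq n-k$;
\item[(b)] $|E|<\binom{r+2}{2}$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $a\in\R^E$, and set $a_{ij}=0$ for distinct nonadjacent $i,j$.

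(a) With a large enough diagonal, $(a_{ij})_{i,j\notin S}$ is positive
definite, so it is the Gram matrix of a basis $(p_i)_{i\notin S}$ of
$\R^{n-k}$. For each $j\in S$, solve the nonsingular system
$p_i^Tp_j=a_{ij}$, $i\notin S$, for $p_j$. Since $S$ contains no edge,
\eqref{eq:gram} holds.

(b) By (a) with $S=\emptyset$, we can write $a=\PP(QQ^T)$ with
$Q\in\R^{n\times s}$. Take $s$ minimal, and suppose that $s>r$. Then
$\binom{s+1}{2}>|E|$, so $\PP(QDQ^T)=0$ for some symmetric $s\times s$
matrix $D\neq0$. Multiply $D$ by a nonzero scalar so that its largest
eigenvalue is $1$. Then $I-D=RR^T$ with $R\in\R^{s\times(s-1)}$, and $QR$
can replace $Q$. This contradicts the choice of $s$.
\end{proof}

\begin{cor}\label{cor:large}
If no edge joins $\LL$ to $\LL^c$, then $M_r(G)$ is closed whenever
\begin{equation}\label{eq:large}
r\geq\min\left\{n-1,\
\left\lceil\frac{\sqrt{9+8|E|}-3}{2}\right\rceil\right\}.
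\end{equation}
\end{cor}
\begin{proof}
Inequality \eqref{eq:large} says that $r\geq n-1$ or
$|E|<\binom{r+2}{2}$. So Proposition~\ref{prop:onto}, with $k=1$ in case
(a), applies to each loopless component. Proposition~\ref{prop:loops}
applies to the others, and Proposition~\ref{prop:comp} finishes the proof.
\end{proof}

\subsection{Cliques and Small Ranks}\label{sect:cliques}

\begin{cor}\label{cor:clique}
If a loopless graph $G$ has a clique of size $k$, then $M_r(G)$ is not
closed for $1\leq r\leq k-2$.
\end{cor}
\begin{proof}
Suppose that $M_r(G)$ is closed, and let $S$ consist of one vertex of the
clique. Lemma~\ref{lem:cut} gives $k-1$ nonzero, pairwise orthogonal
vectors in $\R^r$. Hence $r\geq k-1$.
\end{proof}

\begin{cor}\label{cor:Kn}
Let $G$ be loopless with $n\geq3$. Then $M_{n-2}(G)$ is closed if, and only
if, $G\neq K_n$.
\end{cor}
\begin{proof}
Use Corollary~\ref{cor:clique} if $G=K_n$, and
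Proposition~\ref{prop:onto}(a) with $k=2$ otherwise.
\end{proof}

\begin{remark}\label{rem:cliques}
It is asserted in \cite[Theorem 3.2]{DW} that disjoint cliques of sizes
$k_i>2$ prevent closedness at $r=\sum_i(k_i-2)$. This extension is false.
Let $G$ consist of two disjoint triangles joined by one edge $uv$, and let
$a\in\R^E$. The proof of Proposition~\ref{prop:onto}(a) represents the data
on each triangle in $\R^2$, with $p_u$ and $p_v$ as long as we please. Once
$\|p_u\|\,\|p_v\|\geq|a_{uv}|$, rotating the vectors of one triangle gives
$p_u^Tp_v=a_{uv}$. So $M_2(G)=\R^E$, which is closed.
\end{remark}

\section{Conclusion}\label{sect:concl}

For $r\geq1$, a closed shadow contains the cut vector of every independent
set. Maximal independent sets then give the rank one characterization,
while single vertices give the loop and clique obstructions.

\subsection{Summary of the Conditions Proved}

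The list below covers the summary in \cite[Section 4.1]{DW}, apart from the
extension to several cliques refuted in Remark~\ref{rem:cliques}.
\begin{enumerate}
\item $M_0(G)=\{0\}$, and closedness is decided component by component
(Proposition~\ref{prop:comp}).
\item An edge between $\LL$ and $\LL^c$ prevents closedness for every
$r\geq1$. Without such an edge, closedness holds in the range
\eqref{eq:large} (Corollaries~\ref{cor:mixed} and~\ref{cor:large}). The
case $r=n$ is the characterization in \cite{DPW}.
\item If $\LL=V$, every shadow is closed (Proposition~\ref{prop:loops}).
\item For connected loopless $G$:
\begin{enumerate}
\item closedness for $r=1$, closedness for all $r$, and being complete
bipartite are equivalent (Theorem~\ref{thm:main});
\item an independent set of size $k$ gives closedness for $r\geq n-k$
(Proposition~\ref{prop:onto});
\item a clique of size $k$ prevents closedness for $1\leq r\leq k-2$
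(Corollary~\ref{cor:clique});
\item for $r=n-2\geq1$, closedness fails exactly for $K_n$
(Corollary~\ref{cor:Kn}).
\end{enumerate}
\end{enumerate}

\subsection{Open Questions}

Davidson and Wolkowicz \cite[Section 4.2]{DW} conjectured, among other
things, that tripartite graphs have closed shadows for $r\geq2$. This fails
even for complete tripartite graphs. Take the classes
$\{u_1,\ldots,u_r\}$, $\{v_1,\ldots,v_r\}$, $\{w\}$, and pad their triangle
example with standard basis vectors of $\R^r$:
\[
p_{u_i}=p_{v_i}=e_i\quad(i<r),\qquad
p_{u_r}=p_{v_r}=e_r/t,\qquad p_w=te_r.
\]
The inner products on the edges converge as $t\to\infty$. In any completion
of the limit, the rows $u_1,\ldots,u_r,w$ and columns $v_1,\ldots,v_r,w$
form the submatrix
\[
\begin{bmatrix}I_{r-1}&0&0\\0&0&1\\0&1&?\end{bmatrix},
\]
which has rank $r+1$. Hence $M_r(K_{r,r,1})$ is not closed.

Our examples suggest a different question. Theorem~\ref{thm:main} answers
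it for $r=1$, and we leave it open for $r\geq2$.

\begin{ques}
Let $G$ be connected and loopless, and let $M_r(G)$ be closed, where
$r\geq1$. Must $G$ be complete bipartite, or else satisfy $M_r(G)=\R^E$?
\end{ques}

\end{document}
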